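# The convex class of variable metric formulae on non-quadratic convex functions

Claude

*Autonomous unpublished manuscript*

Fletcher's theorem on the monotonic behaviour of eigenvalues in the convex class of updating formulae is extended beyond quadratic functions. The function is assumed to have a minimiser and a positive definite hessian whose modulus of continuity $\omega$ satisfies $\int_0 dr/\omega(r)=\infty$. Step lengths may be found by backtracking or by the Wolfe or Goldstein tests. Convergence is proved in any number of variables, from any starting point and positive definite matrix, and for any sequence of formulae from the class, including the DFP formula. If also $\omega(r)=O(r^\vartheta)$ for some $\vartheta>0$, as for Lipschitz and log-Lipschitz hessians, then the matrices and their inverses are bounded, and the eigenvalues are monotonic apart from geometrically decreasing errors.

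## 1. Motivation

The problem considered is the minimisation of a function $F(x)$ of $n$ variables with gradient $g$ and hessian $G$. A variable metric algorithm holds a positive definite matrix $H$, takes a step $\delta=-\alpha Hg$ with $\alpha>0$, and observes the change $\gamma$ in the gradient. The *convex class* then replaces $H$ by

$$H^*=(1-\phi)\Big(H-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma}\Big)+\phi\Big(I-\frac{\delta\gamma^T}{\delta^T\gamma}\Big)H\Big(I-\frac{\gamma\delta^T}{\delta^T\gamma}\Big)+\frac{\delta\delta^T}{\delta^T\gamma},\qquad 0\le\phi\le1. \tag{1}$$

Its extreme members are the DFP formula ($\phi=0$) and the BFGS formula ($\phi=1$).

Fletcher (1970, Theorem 3) proved that these formulae have the following *Property 1*. If $\gamma=G\delta$ for a positive definite matrix $G$, and $K=G^{1/2}HG^{1/2}$, then each ordered eigenvalue of $K^*$ lies between the corresponding eigenvalue of $K$ and 1. On a quadratic function this keeps $H$ and $H^{-1}$ bounded, and convergence without linear searches follows. Non-quadratic functions were left open.

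The natural extension applies Property 1 with the mean hessian of each step. For a Lipschitz hessian the eigenvalue bounds then deteriorate by a factor $\exp(C\sum|\delta_k|)$, as in the local theory of Rodomanov and Nesterov (2021). From a distant starting point this is insufficient, since a descent test only gives $\sum|\delta_k|^2<\infty$.

Global results have therefore been obtained in other ways. Powell (1971) treated exact linear searches, and Powell (1976) the BFGS formula with Wolfe steps. Byrd, Nocedal and Yuan (1987) extended the latter result to the convex class, provided that the formula is kept uniformly away from DFP. Byrd and Nocedal (1989) allowed backtracking for BFGS. These results exclude Fletcher's own algorithm, which switches between the two extremes. For DFP, Yuan (1995) proved convergence on the assumption that the steps are summable or that the gradient norms eventually do not increase.

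The closest work is that of Liu, Wang, Wen, Yuan and Zhang (2026). They prove that DFP with Wolfe steps converges on strongly convex functions of *two* variables with a locally Lipschitz hessian. They also show that it can fail for every $n\ge2$ if the hessian is only Hölder continuous, with any exponent below 1.

Theorem 1 below gives convergence for every $n$ and for the whole class with arbitrary $\phi_k$. It admits simple backtracking, and requires less than Lipschitz continuity of the hessian. Theorem 2, the main result, shows under a slight further assumption that Property 1 itself survives with a summable error. Theorem 3 deduces superlinear convergence when unit steps are tried first. The proofs rest on a correction to the trace of $H^{-1}$ which is described in Section 3, and they are collected in Section 4.

Three limitations should be noted. The steps must lie along $-Hg$, whereas Property 1 allows any steps on a quadratic. The eigenvalues are shown to converge, but not necessarily to 1. The dependence of the constants on $n$ and $F$ is not estimated.

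## 2. A class of algorithms

It is assumed throughout that $F\in C^2(\mathbb R^n)$ has a minimiser, that $G(x)$ is everywhere positive definite, and that on each bounded set

$$\|G(x)-G(y)\|\le \text{const}\cdot\omega(|x-y|),\qquad\text{where}\quad\int_0^1\frac{dr}{\omega(r)}=\infty. \tag{2}$$

Here $\omega$ is continuous, increasing and concave, with $\omega(0)=0$, so that $\omega(r)/r$ is non-increasing. Examples near $r=0$ are $r$ and $r\log(1/r)$. By the examples of Liu *et al.*, (2) cannot be replaced by a Hölder condition with exponent below 1.

The algorithms are affine invariant. We therefore take the minimiser to be $0$, with $F(0)=0$ and $G(0)=I$. Only runs that never reach the minimiser exactly are considered.

The notations $a\lesssim b$ and $a=O(b)$ involve constants that may depend on $n$, $F$, $\omega$, $x_0$ and the step rule, but not on $k$, $H_0$ or the $\phi_k$. The notation $a\asymp b$ means $a\lesssim b\lesssim a$. All points used lie in a fixed ball, on which $G$ and $G^{-1}$ are bounded and $F\asymp|g|^2\asymp|x|^2$.

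For fixed $\mu_1\in(0,1)$ and $\mu_2>0$ the steps are required to satisfy

$$F_k-F_{k+1}\ge-\mu_1g_k^T\delta_k,\qquad \max\Big\{\alpha_k,\ \frac{\delta_k^T\gamma_k}{-g_k^T\delta_k}\Big\}\ge\mu_2. \tag{3}$$

The Wolfe tests imply (3) directly. So do the Goldstein tests, because $g_{k+1}^T\delta_k\ge F_{k+1}-F_k$.

Fletcher's basic rule, which accepts the first of $\alpha=1,w,w^2,\dots$ ($0<w<1$) that passes the first test in (3), is also covered. If $\alpha<1$, that test holds with equality at some step length in $[\alpha,\alpha/w]$. Taylor's theorem then gives $g^THg\lesssim\alpha|Hg|^2$, and so $-g^T\delta\lesssim\delta^T\gamma$.

Dropping the subscript $k$, put $\Gamma=H^{-1}$ and

$$\sigma=(\delta^T\gamma)^{1/2},\quad u=\delta/\sigma,\quad v=\gamma/\sigma,\quad p=-g^Tu,\quad q=g^THg,\quad \beta=u^T\Gamma u=p^2/q.$$

The vectors $u,v$ are bounded and $u^Tv=1$. Let $\bar G$ be the mean hessian on the step. Let $F^\circ$ be the quadratic with hessian $\bar G$ that has the same value and gradient as $F$ at $x_k$. Its gradient $g^\circ$ also agrees with $g$ at $x_{k+1}$. Its minimiser on the search line is $\tilde x=x+pu$, where its gradient is $\tilde g=g+pv$.

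Formula (1) becomes

$$\Gamma_{k+1}=\Gamma-\frac{gg^T}{q}+\theta\,\frac{\tilde g\tilde g^T}{q}+vv^T,\qquad0\le\theta\le1. \tag{4}$$

Indeed $\theta=0$ and $\theta=1$ are the usual inverse forms of BFGS and DFP, and the inverse of (1) lies between these two matrices. The determinant is affine in $\theta$, and its standard values at the two ends give

$$\det\Gamma_{k+1}=\frac{1+\theta\chi}{\beta}\det\Gamma,\qquad \chi=\beta\,v^THv-1=\tilde g^TH\tilde g/q\ge0. \tag{5}$$

Since $F$ decreases, strong convexity gives $\sigma\lesssim p$. Also $-g^T\delta=\sigma p=\alpha q$, so (3) implies

$$F_k-F_{k+1}\gtrsim\sigma^2+\min(q,p^2). \tag{6}$$

Finally define

$$\rho_k=F_k^{1/2},\qquad T_k=\operatorname{tr}\Gamma_k-\log\det\Gamma_k,\qquad W_k=g_k^T(\Gamma_k+I)^{-1}g_k,\qquad\varepsilon_k^2=\sigma_k^2+W_k+W_{k+1}.$$

We have $g_{k+1}^Tu=\sigma-p$ and $u^T\Gamma_{k+1}u=1$, so $(\sigma-p)^2\lesssim W_{k+1}$ by Cauchy's inequality. From this, (4) and the definitions,

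$$p\lesssim\varepsilon\lesssim\rho,\qquad1+\|\Gamma_k\|+\|\Gamma_{k+1}\|\lesssim T,\qquad\rho^2\lesssim TW\le T\min(q,\varepsilon^2). \tag{7}$$

## 3. A corrected trace

By (4), an iteration changes $\operatorname{tr}\Gamma$ by $(\theta|\tilde g|^2-|g|^2)/q+|v|^2$. If $F$ is quadratic then $|g|^2=2F$, and this change is at most $1-\beta$. In general $|g|^2$ varies along the level surfaces, and the variation is multiplied by the possibly large factor $1/q$. The remedy is to decompose $\Gamma$ into terms built from gradients, and to compensate each of them by the function

$$\psi=2F-|g|^2 .$$

Fix a level $f>0$, and let $\mathcal A$ be an affine subspace that meets $\{F<f\}$. Its *centre* $z$ is the minimiser of $F$ on $\mathcal A$, and its *radius* is $r=(f-F(z))^{1/2}$. Let $\hat G$ be the mean of $G(z+rx)$ with respect to a fixed smooth probability density supported in $|x|\le1$. Define

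$$\ell(y)=g(z)^T(y-z),\qquad D(y)=\min_{x\in\mathcal A}(y-x)^T\hat G(y-x),\qquad E=\ell^2+r^2D .$$

Then $E$ is a non-negative quadratic whose zero set is $\mathcal A$. The norm and trace of a quadratic will mean those of its matrix.

Now let $R(y)=(y-x)^TB(y-x)$, where $B$ is positive semi-definite and $F(x)<f$. Form $E$ from the zero set of $R$, and subtract from $R$ the largest multiple of $E$ that leaves it non-negative. The zero set grows, and the operation is repeated until nothing remains. After inserting zero terms we have

$$R=\sum_{i=0}^{n-1}\kappa_iE_i,\qquad\kappa_i\ge0. \tag{8}$$

Here $E_i$ belongs to the member $\mathcal A_i$ of a flag $\mathcal A_0\subset\dots\subset\mathcal A_n=\mathbb R^n$, with $\dim\mathcal A_i=i$ and $F<f$ on $\mathcal A_0$. Define

$$M(R,f)=\sum_i\kappa_i\psi(z_i).$$

The non-zero terms in (8) are unique. In any such sum, the first $\mathcal A_i$ with $\kappa_i>0$ is the zero set of $R$, and $\kappa_i$ is maximal because the remaining terms vanish on $\mathcal A_{i+1}$.

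Also $\operatorname{tr}E_i\gtrsim f$ for $i<n$, so $\sum\kappa_i\lesssim\|R\|/f$. We may take $\mathcal A_0=\{x\}$. Along any convergent sequence of data, a subsequence of the flags and weights then converges to a decomposition of the limit. Hence $M$ is continuous in $(B,x,f)$ when $F(x)<f$.

The construction is applied to $R_k(y)=(y-x_k)^T(\Gamma_k-g_kg_k^T/q_k)(y-x_k)$. Its zero set is the search line, which meets $\{F<F_k\}$. Put

$$N_k=\psi(x_k)/q_k+M(R_k,F_k),\qquad\Psi_k=\operatorname{tr}\Gamma_k+N_k-\log\det\Gamma_k+C_0 .$$

By (8),

$$\operatorname{tr}\Gamma_k=|g_k|^2/q_k+\sum_i\kappa_i\{|g(z_i)|^2+r_i^2\operatorname{tr}D_i\}.$$

Adding $N_k$ replaces each $|g|^2$ here by the comparable quantity $2F$. Moreover $|\psi(y)|\lesssim\omega(\rho_k)|g(y)|^2$ for $|y|\lesssim\rho_k$. Thus, for a suitable constant $C_0$,

$$1\le\Psi_k\asymp T_k,\qquad|N_k|\lesssim\omega(\rho_k)\|\Gamma_k\|. \tag{9}$$

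## 4. Some theorems

**Lemma 1:** *$W_k\lesssim F_k-F_{k+n+1}$, and hence $\varepsilon_k^2\lesssim F_k-F_{k+n+2}$.*

*Proof:* Write $W=W_k$ and suppose that $F_k-F_{k+n+1}\le tW$ with $t$ small. For $k\le j\le k+n$, (6) shows that $\sigma_j^2$ and $\min(q_j,p_j^2)$ are $O(tW)$. The vector $y=(\Gamma_k+I)^{-1}g_k/\sqrt W$ satisfies $y^T(\Gamma_k+I)y=1$ and $g_k^Ty=\sqrt W$. Therefore $g_j^Ty\ge\frac12\sqrt W$.

Suppose that $y^T\Gamma_jy\lesssim1$, as is true for $j=k$. Since $(g_j^Ty)^2\le q_j\,y^T\Gamma_jy$, we have $q_j\gtrsim W$. Hence $p_j^2\lesssim tW$ and $\beta_j\lesssim t$. By (4),

$$y^T\Gamma_{j+1}y\le3y^T\Gamma_jy+(1+2\beta_j)(v_j^Ty)^2\lesssim1 .$$

These bounds therefore hold for all $j\le k+n$. Again by (4),

$$\beta_j=u_j^T\Gamma_ju_j\ge\sum_{i=k}^{j-1}\{(v_i^Tu_j)^2-(g_i^Tu_j)^2/q_i\}.$$

Here $|g_i^Tu_j|\lesssim p_j+|g_i-g_j|\lesssim\sqrt{tW}$, so $v_i^Tu_j=O(\sqrt t)$ for $i<j$. The matrix $(v_i^Tu_j)$ of order $n+1$ has bounded elements and unit diagonal, so its determinant is $1+O(\sqrt t)$. But its rank is at most $n$. Hence $t$ is bounded away from zero. ∎

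**Coordinates for a flag.** Lemmas 2 and 3 concern $M$ alone. In them $\frac12\le f\le2$, and $\omega$ is any concave modulus with $\omega(1)=1$. The function $\psi$ may be any function for which $\psi$ and $\nabla\psi$ are $O(1)$. Both $G$ and $\nabla\psi$ have modulus $O(\omega)$, and the constants do not otherwise depend on $\omega$.

Subscripts now refer to the flag in (8), with $g_i=g(z_i)$. Move the origin to $z_0$, so that the $\mathcal A_i$ are linear subspaces. Strong convexity gives $|z_m|\lesssim r_m$.

Let $\bar G_m$ be the mean of $G$ on $[z_{m-1},z_m]$. Choose $e_m\in\mathcal A_m$ of unit length and orthogonal to $\mathcal A_{m-1}$, both in the metric $\bar G_m$. As $g_{m-1}$ and $g_m$ annihilate $\mathcal A_{m-1}$, the sign of $e_m$ can be chosen so that $z_{m-1}-z_m=h_me_m$ with $h_m\ge0$.

Use the coordinates $y_m=e_m^T\bar G_mx$. The matrix $(e_l^T\bar G_le_m)$ is unit triangular, so this change of coordinates and its inverse are bounded. We have

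$$\mathcal A_i=\{y:y_m=0\text{ for }m>i\},\qquad\ell_i=\sum_{m>i}h_my_m,\qquad h_m^2\asymp r_m^2-r_{m-1}^2. \tag{10}$$

At *stage* $i$ put $s_m=\max(r_i,r_m)$ and $\omega_m=\omega(s_m)$. The sequences $s_m$, $\omega_m$ and $s_m/\omega_m$ are non-decreasing and $O(1)$. Call a vector $a$, or a symmetric matrix $\Delta$, *graded* if for all $m,l$

$$|a_m|\lesssim1/\omega_m,\qquad\text{respectively}\qquad|\Delta_{ml}|\lesssim s_m/\omega_l .$$

It is enough to check the second condition for $m\le l$.

The matrices $G(z_i)$, $\hat G_i$ and $D_j$ ($j\ge i$) are bounded, and

$$\text{their off-diagonal elements }(m,l)\text{ are }O(\min(\omega_m,\omega_l)). \tag{11}$$

To see this, let $C$ be $G(z_i)$ or $\hat G_i$. Since $\|C-\bar G_m\|\lesssim\omega_m$, the $(m,l)$ element of its inverse in the new coordinates is, for $m\le l$,

$$e_m^T\bar G_mC^{-1}\bar G_le_l=I_{ml}+O(\omega_m).$$

Thus row $m$ of $C^{-1}-I$ is $O(\omega_m)$, and so is row $m$ of $C-I=(I-C^{-1})C$. Symmetry gives (11). The same argument applies to the non-zero block of $D_j$, which is the inverse of the block $m,l>j$ of $\hat G_j^{-1}$.

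By (11), all these matrices map graded vectors to graded vectors, and $(r_i/\omega_i)D_i$ is a graded matrix. Any symmetric matrix that is $O(r_i)$ is also graded. Write $S_i=\sum_{j\ge i}\kappa_jE_j$, and identify quadratic forms with their matrices.

**Lemma 2:** *Let $\kappa_i>0$, and let $\zeta_m=0$ for $m\le i$. Suppose that*
$$S_i\zeta=\kappa_i(a_0g_i+r_i^2b)$$
*holds in the components $m>i$, where $|a_0|\lesssim r_i/\omega_i$ and $b$ is graded. Then $\zeta$ is graded and $|g_i^T\zeta|\lesssim r_i/\omega_i$.*

*Proof:* Multiply by $\zeta^T$ and use $S_i\ge\kappa_iE_i$. This gives $|g_i^T\zeta|+r_i|\zeta|\lesssim r_i/\omega_i$.

Let $\zeta_{>j}$ be the part of $\zeta$ with indices above $j$. We prove $|\zeta_{>j}|\lesssim1/\omega_{j+1}$ for $j=i,i+1,\dots$ in turn. The bound $1/\omega_j$ is already available, and it suffices if $r_{j+1}\le2r_j$.

Otherwise $h_{j+1}\gtrsim r_{j+1}$. By (10) and the earlier bounds,

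$$|g_j^T\zeta|=\Big|g_i^T\zeta-\sum_{i<m\le j}h_m\zeta_m\Big|\lesssim r_{j+1}/\omega_{j+1}.$$

Form $\bar\zeta$ from $\zeta_{>j}$ by subtracting $g_j^T\zeta/h_{j+1}$ from component $j+1$. Then $\zeta-\bar\zeta$ is graded, and $g_l^T\bar\zeta=0$ for $i\le l\le j$. For these $l$, (11) gives

$$\bar\zeta^TE_l\zeta=r_l^2\,\bar\zeta^TD_l\zeta\ge r_l^2\{c|\bar\zeta|^2-O(|\bar\zeta|/\omega_{j+1})\}$$

with a constant $c>0$. For $l>j$ we have $\zeta-\bar\zeta\in\mathcal A_l$, so $\bar\zeta^TE_l\zeta\ge0$. On the other hand,

$$\bar\zeta^TS_i\zeta=\kappa_ir_i^2\,b^T\bar\zeta\lesssim\kappa_ir_i^2|\bar\zeta|/\omega_{j+1}.$$

Division by $\sum_{l=i}^j\kappa_lr_l^2$ gives $|\bar\zeta|\lesssim1/\omega_{j+1}$, which completes the induction. ∎

**Lemma 3:** *Let $R$ and $f$ be continuously differentiable functions of $t$ on an open interval. Let the zero set $\mathcal A$ of $R$ be fixed, with associated quantities $z,r,\ell,D$. Suppose that*
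$$\dot R=c_1(\ell^\circ)^2+c_2D^\circ,$$
*where $\ell^\circ$ is affine and vanishes on $\mathcal A$, $D^\circ$ is the squared distance to $\mathcal A$ in some metric, $|\nabla\ell^\circ-\nabla\ell|\lesssim r\omega(r)$ and $\|D^\circ-D\|\lesssim\omega(r)$. Then all the Dini derivatives of $M(R,f)$ satisfy*

$$\dot M=c_1\psi(z)+O\Big(\{|c_1|r^2+|c_2|+\|R\||\dot f|\}\frac{\omega(r)}r\Big). \tag{12}$$

*Proof:* Fix $t$. By scaling the parameter, it suffices to obtain an error $O(1)$ when the expression inside $O(\cdot)$ is at most 1. In that case $\kappa_i|\dot f|\lesssim r_i/\omega_i$ at every stage.

Take any sequence $t'\to t$, and let primes denote values at $t'$. Choose the members of all the flags up to $\mathcal A$ to be fixed and to pass through $z$. After passing to a subsequence, the flags and weights converge to a decomposition (8) at $t$, whose coordinates we use. Dots will denote limits of difference quotients along further subsequences. Their existence is part of the proof.

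Call a polynomial *admissible* at stage $i$ if it is written as

$$c\,\ell_i^2+\ell_i\,(a^Ty+a_0)+y^T\Delta y+r_i^2b^Ty, \tag{13}$$

where $|c|\lesssim1/(r_i\omega_i)$, $|a_0|\lesssim r_i/\omega_i$, and $a,b,\Delta$ are graded. Assign to this expression the value

$$J=c\,\psi(z_i)+\tfrac12a^TG(z_i)^{-1}\nabla\psi(z_i).$$

For $i=\dim\mathcal A$, expand $(\ell^\circ)^2$ about $\ell$ and $D^\circ$ about $D$. This shows that $\dot S_i=\dot R$ is admissible, with value $J_i=c_1\psi(z)+O(1)$. We show that if $\dot S_i$ is admissible, then so is $\dot S_{i+1}$, and

$$J_i=J_{i+1}+\dot\kappa_i\psi(z_i)+\kappa_i\nabla\psi(z_i)^T\dot z_i+O(1). \tag{14}$$

Terms with a factor $\kappa_i=0$ are read as zero, and in that case steps (a) and (b) are omitted. Since $r_n\asymp1$ we have $J_n=O(1)$, so summation of (14) will prove the lemma. The subscript $i$ is dropped where convenient.

(a) *The subspace and its centre.* The block $m,l>i$ of $S_i$ is positive definite, and $\nabla S_i'=0$ on $\mathcal A_i'$. Hence $\mathcal A_i'$ is a graph over $\mathcal A_i$. Its velocity $\xi(y)=\xi(0)+Xy$ has zero components for $m\le i$, and satisfies $2S_i\xi(y)=-\nabla\dot S_i(y)$ in the others.

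If $y\in\mathcal A_i$ and $|y|\lesssim r$, then (13) shows that $\nabla\dot S_i(y)$ is an $O(r/\omega_i)$ multiple of $g$ plus $r^2$ times a graded vector. By Lemma 2, $\kappa\xi(y)$ is graded and $\kappa|g^T\xi(y)|\lesssim r/\omega_i$. Taking differences, for each unit vector $e\in\mathcal A_i$ the vector $\kappa rXe$ is graded and $\kappa|g^TXe|\lesssim1/\omega_i$.

Differentiating the conditions that define the centre gives

$$\dot z-\xi(z)\in\mathcal A_i,\qquad e^TG(z)\dot z+g^TXe=0\quad(e\in\mathcal A_i).$$

Thus $\kappa|\dot z|\lesssim1/\omega_i$, while the components $m>i$ of $\dot z$ are those of $\xi(z)$. So $\kappa\dot z$ is graded, and $\kappa|g^T\dot z|\lesssim r/\omega_i$. Since $2r\dot r=\dot f-g^T\dot z$, also $\kappa|\dot r|\lesssim1/\omega_i$.

(b) *The form $E$.* We have $\dot E=2\ell\dot\ell+2r\dot rD+r^2\dot D$. In the first term,

$$\kappa\dot\ell=\kappa(G\dot z)^T(y-z)-\kappa g^T\dot z=(\kappa G\dot z)^Ty+O(r/\omega_i).$$

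In the second term, $\kappa r\dot rD$ is graded. For the third, let $\Pi$ be the $\hat G$-orthogonal projector onto $\mathcal A_i$. Then

$$\dot D(y)=(y-\Pi y)^T\dot{\hat G}(y-\Pi y)-2y^TD\{\xi(0)+X\Pi y\}.$$

The derivatives of the averaging kernel with respect to $z$ and $r$ have integral zero and $L^1$ norm $O(1/r)$. Hence $\|\dot{\hat G}\|\lesssim(|\dot z|+|\dot r|)\omega_i/r$, and $\kappa r^2\dot{\hat G}=O(r)$. The vector $\kappa D\xi(0)$ is graded. By (11), column $l$ of $\Pi$ is $O(\omega_i/\omega_l)$. So element $(m,l)$ of $\kappa r^2DX\Pi$ is $O(r\omega_i/(\omega_m\omega_l))$, and the symmetric part of this matrix is graded.

Therefore $\kappa\dot E$ is admissible, with $c=0$ and $a=2\kappa G\dot z$. Its value is $\kappa\nabla\psi(z)^T\dot z$.

(c) *The weight.* We have

$$S'_{i+1}-S_{i+1}=(S_i'-S_i)-\kappa(E'-E)-(\kappa'-\kappa)E'.$$

The left side is non-negative on $\mathcal A_{i+1}$ and non-positive on $\mathcal A'_{i+1}$. Hence any limit of its scalar multiples vanishes on $\mathcal A_{i+1}$. As $E$ does not vanish there, the difference quotients of $\kappa$ are bounded. We may therefore assume that $\dot\kappa$ exists, and then $\dot S_{i+1}=\dot S_i-\kappa\dot E-\dot\kappa E$ vanishes on $\mathcal A_{i+1}$.

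Write $\dot S_i-\kappa\dot E$ in the form (13), and put $h=h_{i+1}$. The coefficient of $y_{i+1}^2$ gives

$$\dot\kappa\,(h^2+r^2D_{i+1,i+1})=ch^2+O(r_{i+1}/\omega_{i+1}).$$

The bracket on the left is $\asymp r_{i+1}^2$, so $|\dot\kappa|\lesssim1/(r\omega_i)$. Thus $\dot\kappa E$ is admissible with value $\dot\kappa\psi(z)$, and $\dot S_{i+1}$ is admissible at stage $i$.

(d) *The next stage.* Now let (13) represent $\dot S_{i+1}$. Then

$$|c|\lesssim1/(r_{i+1}\omega_{i+1}),\qquad|a|\lesssim1/\omega_{i+1}. \tag{15}$$

This is immediate if $r_{i+1}\le2r_i$. Otherwise $h\gtrsim r_{i+1}$, and (15) follows from the equations

$$ch^2+ha_{i+1}+\Delta_{i+1,i+1}=0,\qquad ha_m+2\Delta_{m,i+1}=0\quad(m\le i),$$

which hold because $\dot S_{i+1}$ vanishes on $\mathcal A_{i+1}$. The bounds required of $a_0$, $\Delta$ and the linear term only become weaker at stage $i+1$.

Substitute $\ell_i=\ell_{i+1}+hy_{i+1}$. By (15) and $h\lesssim r_{i+1}$, the result is admissible at stage $i+1$. It has the same $c$, while $a$ is replaced by $a+2c(g_i-g_{i+1})$. Writing $U=G^{-1}\nabla\psi$, the value changes by

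$$c\{\psi(z_{i+1})-\psi(z_i)+(g_i-g_{i+1})^TU(z_{i+1})\}+\tfrac12a^T\{U(z_{i+1})-U(z_i)\}.$$

The two brackets are $O(r_{i+1}\omega_{i+1})$ and $O(\omega_{i+1})$ respectively. By (15) the change is $O(1)$, which proves (14). ∎

Since $M$ is continuous, (12) may be integrated. We now return to the algorithm, with $\psi=2F-|g|^2$, and put

$$\Omega_k=T_k\,\varepsilon_k\,\omega(\varepsilon_k)/\rho_k .$$

**Lemma 4:** *$N_{k+1}-N_k=\{\theta\psi(\tilde x)-\psi(x_k)\}/q+O(\Omega_k)$.*

*Proof:* If $\varepsilon/\rho$ exceeds a small constant, every term is $O(T\omega(\rho))=O(\Omega_k)$ by (7) and (9). So suppose that $\varepsilon/\rho$ is small.

Replace $F(x)$ by $F(\rho x)/\rho^2$. This leaves $\Gamma$, $M$ and $\psi/q$ unchanged. Replace $\omega(r)$ by $\omega(\rho r)/\omega(\rho)$, and divide $\psi$ by $\omega(\rho)$. The formula $\nabla\psi=2(I-G)g$ shows that the hypotheses of Lemma 3 hold uniformly in $\rho$. Now $F_k=1$, $\varepsilon$ is small, and an error $O(T\varepsilon\omega(\varepsilon))$ is to be proved.

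(a) *Comparison with $F^\circ$.* The points $x$ used below satisfy

$$|x-x_k|\lesssim\varepsilon,\qquad|F(x)-1|\lesssim\varepsilon^2. \tag{16}$$

Choose $f=1+O(\varepsilon^2)$ so that $f\ge F(x)+\varepsilon^2$ at all of them. Let an affine subspace through such a point $x$ have centre $z$ and radius $r$, and let $z^\circ$ minimise $F^\circ$ on it.

Then $r\ge\varepsilon$ and $|z-x_k|\lesssim r$, so $|g(z)-g^\circ(z)|\lesssim r\omega(r)$. Comparing the conditions for the two minima gives

$$|z-z^\circ|+|g(z)-g^\circ(z^\circ)|\lesssim r\omega(r),\qquad\|\hat G-\bar G\|\lesssim\omega(r),\qquad r^2\lesssim\varepsilon^2+|x-z^\circ|^2. \tag{17}$$

For the last bound, note that the component of $g(x)$ along the subspace is $O(|x-z^\circ|+\varepsilon)$. Thus Lemma 3 applies when $\ell^\circ$ and $D^\circ$ are formed from $F^\circ$.

Let $B$ be positive semi-definite, with $g^\circ=g^\circ(x)\ne0$ in its range, and let $B^+$ be its pseudo-inverse. Define

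$$\nu=1/(g^{\circ T}B^+g^\circ),\qquad R(y)=(y-x)^T(B-\nu g^\circ g^{\circ T})(y-x),\qquad V(B,x)=\nu\psi(x)+M(R,f).$$

Put $\tilde\Gamma=\Gamma_{k+1}-vv^T$. Its null space is spanned by $u$, and $\tilde g^Tu=0$.

(b) *$V(\Gamma_{k+1},x_{k+1})=V(\tilde\Gamma,\tilde x)+O(T\varepsilon\omega(\varepsilon))$.* Calculate in coordinates with $\bar G=I$, so that $u=v$. Starting from either pair $(B,x)$, define a path $(B_t,x_t)$ for $0\le t\le1$ as follows. Replace each eigenvalue $\lambda>0$ of $B$ by $\max(\lambda-t,0)$, and multiply the corresponding component of $g^\circ(x)$ by $\max(1-t/\lambda,0)$. Let $x_t$ be the point where $g^\circ$ takes the resulting value $g_t$.

The two initial pairs differ only along $u$, where the eigenvalues are 1 and 0. Hence the two paths end at the same pair.

On either path, $|x_t-x|^2$ and $|F^\circ(x_t)-F^\circ(x)|$ are at most the sum of the squared components of $g_{k+1}$ weighted by $\min(1,1/\lambda)$, with $\lambda$ running over the eigenvalues of $\Gamma_{k+1}$. This sum is $O(W_{k+1})$. Since $x_{k+1}$ and $\tilde x$ satisfy (16), so does $x_t$. In particular $|g_t|\gtrsim1$, and $\nu$ is continuous and $O(T)$.

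Between successive eigenvalues the vector $d=B_t^+g_t$ is constant, and $\dot x_t=-d$. So the zero set $x_t+\ker B_t+\operatorname{span}d$ of $R$ is fixed. Direct calculation gives

$$\dot\nu=\nu^2|d|^2,\qquad z^\circ=x_t-\frac{d}{\nu|d|^2},\qquad\dot R=-\dot\nu(\ell^\circ)^2-D^\circ .$$

Thus $\dot\nu|x_t-z^\circ|^2=1$, and by (17),

$$\frac d{dt}\{\nu\psi(x_t)\}=\dot\nu\{\psi(x_t)+\nabla\psi(x_t)^T(z^\circ-x_t)\}=\dot\nu\{\psi(z)+O(r\omega(r))\}.$$

The main term cancels that of (12). Therefore

$$|\dot V|\lesssim(1+\dot\nu r^2)\,\omega(r)/r\lesssim(1+\dot\nu\varepsilon^2)\,\omega(\varepsilon)/\varepsilon .$$

The function $V$ is continuous along both paths, and $T\varepsilon^2\gtrsim1$ by (7). Integration proves (b).

(c) *$V(\tilde\Gamma,\tilde x)=\theta\psi(\tilde x)/q+M(R_k,f)+O(T\varepsilon\omega(\varepsilon))$.* Let $\nu$ belong to $(\tilde\Gamma,\tilde x)$, and consider

$$R(y)=(y-\tilde x)^T(\tilde\Gamma-t\tilde g\tilde g^T)(y-\tilde x),\qquad\theta/q\le t\le\nu .$$

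By (4) this path starts at $R_k\ge0$, which also shows that $\theta/q\le\nu$. For $t<\nu$ the zero set is the search line, so $z^\circ=\tilde x$, $r\asymp\varepsilon$ and $\dot R=-(\ell^\circ)^2$. By (12) and (17), $\dot M=-\psi(\tilde x)+O(\varepsilon\omega(\varepsilon))$. Since $\nu\lesssim T$, this proves (c).

(d) *The levels.* It remains to replace $f$ by $F_k$ in $M(R_k,f)$ and by $F_{k+1}$ in $M(R_{k+1},f)$. Each level moves by $O(\varepsilon^2)$, and $df=d(r^2)$. As $\omega(r)/r$ is non-increasing, (12) bounds each change by a multiple of

$$T\int_0^{O(\varepsilon)}\omega(r)\,dr\lesssim T\varepsilon\omega(\varepsilon).$$

Together with (b) and (c), this proves the lemma. ∎

**Lemma 5:** *$\Psi_{k+1}\le\Psi_k+O(\Omega_k)$.*

*Proof:* By (4) and Lemma 4, the change in $\operatorname{tr}\Gamma+N$ is

$$\{\theta(|\tilde g|^2+\psi(\tilde x))-2F_k\}/q+|v|^2+O(\Omega_k).$$

Comparison of $F$ with $F^\circ$ gives

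$$|\tilde g|^2+\psi(\tilde x)=2F(\tilde x)+O(\rho\varepsilon\omega(\varepsilon)),\qquad0\le2F(\tilde x)=2F_k-p^2+O(\varepsilon^2\omega(\varepsilon)).$$

Also $|v|^2=1+O(\omega(\rho))$. By (7), $1/q\lesssim T/\rho^2$ and $\omega(\rho)\lesssim\Omega_k$. Since $\theta\le1$, the change is at most $1-\beta+O(\Omega_k)$.

By (5), $-\log\det\Gamma$ increases by at most $\log\beta$. The lemma follows because $1-\beta+\log\beta\le0$. ∎

**Theorem 1:** *Let $F\in C^2(\mathbb R^n)$ have a minimiser and a positive definite hessian that satisfies (2). For any $x_0$, any positive definite $H_0$, any $\phi_k\in[0,1]$ and any steps $\delta_k=-\alpha_kH_kg_k$ that satisfy (3), the points $x_k$ converge to the minimiser.*

*Proof:* Put $L(r)=\omega(r)/r$ and $Y_k=\log\Psi_k\ge0$. By (7) and (9), $\varepsilon_k\gtrsim\rho_ke^{-Y_k/2}$. By Lemma 1, $\varepsilon_k^2/\rho_k\lesssim\rho_k-\rho_{k+n+2}$. Lemma 5 therefore gives

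$$Y_{k+1}-Y_k\lesssim L(\rho_ke^{-Y_k/2})\,(\rho_k-\rho_{k+n+2}). \tag{18}$$

Fix $A,A'>1$ with $1/A+1/A'=1$. Then $\rho e^{-Y/2}\ge\min(\rho^A,e^{-A'Y/2})$. As $L$ is non-increasing and bounded away from zero on bounded intervals,

$$L(\rho e^{-Y/2})\lesssim L(\rho^A)\,L(e^{-A'Y/2}).$$

The last factor is non-decreasing in $Y$. Dividing (18) by it and summing gives

$$\int_{Y_0}^{Y_k}\frac{dY}{L(e^{-A'Y/2})}\lesssim\sum_{j\ge0}L(\rho_j^A)\,(\rho_j-\rho_{j+n+2}). \tag{19}$$

The substitution $r=e^{-A'Y/2}$ and (2) show that the integral tends to infinity with $Y_k$.

Suppose that the decreasing sequence $\rho_k$ has a positive limit. Then the sum in (19) is finite, so $T_k$ is bounded. But Lemma 1 and (7) give a constant $c>0$ such that

$$F_{k+n+1}\le(1-c/T_k)F_k, \tag{20}$$

and this forces $F_k\to0$. The contradiction proves the theorem. ∎

**Property 1′:** Let $K_k=G^{1/2}H_kG^{1/2}$, where $G$ is the hessian at the minimiser, and let $\lambda_j(K_k)$ be its ordered eigenvalues. In this notation $T_k=\operatorname{tr}K_k^{-1}+\log\det K_k$.

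*Definition: A run possesses Property 1′ if there are numbers $\eta_k\ge0$, bounded by a convergent geometric sequence with limit zero and equal to zero when $F$ is quadratic, such that for all $j$ and $k$ the number $\log\lambda_j(K_{k+1})$ lies within $\eta_k$ of the interval between $\log\lambda_j(K_k)$ and $0$.*

For a quadratic function this is Property 1 along the run.

**Theorem 2:** *Assume the conditions of Theorem 1, and also that $\omega(r)=O(r^\vartheta)$ as $r\to0$ for some $\vartheta>0$. Then:*

(i) *$T_k\le\bar T$ for all $k$, where $\bar T$ depends only on $T_0$, $n$, $F$, $\omega$, $x_0$, $\mu_1$ and $\mu_2$. In particular $H_k$ and $H_k^{-1}$ are bounded.*

(ii) *$F_{k+n+1}-\min F\le(1-c/\bar T)(F_k-\min F)$, where $c>0$ does not depend on $H_0$ or the $\phi_k$.*

(iii) *The run possesses Property 1′. Each $\log\lambda_j(K_k)$ has finite total variation, and so converges.*

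(iv) *If the hessian is locally Lipschitz, one may take $\bar T=O(T_0)$.*

*Proof:* We may assume that $\vartheta<1$. Choose $A>1$ so that $\tau=1-A(1-\vartheta)$ is positive. The $j$th term of the sum in (19) is then

$$O\big(\rho_j^{\tau-1}(\rho_j-\rho_{j+n+2})\big)=O(\rho_j^\tau-\rho_{j+n+2}^\tau).$$

The sum is therefore $O(1)$, which proves (i). Part (ii) is (20). In the Lipschitz case $L$ can be taken constant, and (18) gives $Y_k\le Y_0+O(1)$, which is (iv).

For (iii), recall that $K_k=H_k$ in our coordinates and that $\gamma_k=\bar G_k\delta_k$. Fletcher's theorem, as stated in Section 1, applies to $\bar G_k^{1/2}H_k\bar G_k^{1/2}$ and $\bar G_k^{1/2}H_{k+1}\bar G_k^{1/2}$. By the minimax principle, removing the factors $\bar G_k^{1/2}$ changes the logarithm of each eigenvalue by at most $\|\log\bar G_k\|$. We may therefore take

$$\eta_k=2\|\log\bar G_k\|\lesssim\omega(\rho_k).$$

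This bound decreases geometrically by (ii), and $\eta_k=0$ for a quadratic. Finally, with $l_k=\log\lambda_j(K_k)$, Property 1′ gives

$$|l_{k+1}-l_k|\le|l_k|-|l_{k+1}|+2\eta_k,$$

so the total variation is finite. ∎

**Theorem 3:** *Under the conditions of Theorem 2, let the steps be chosen by backtracking or by the Wolfe or Goldstein tests, with $\mu_1<\frac12$. If $\alpha=1$ is taken whenever it is acceptable, then it is taken for all large $k$, and the convergence is Q-superlinear.*

*Proof:* Now $q\asymp\rho^2$, and $|\tilde g|^2/q\asymp\chi$ is bounded, with constants that may depend on $T_0$. Since $v=u+O(\omega(\rho))$, we have $|\tilde g|^2-|g|^2=-p^2+O(\rho^2\omega(\rho))$. By (4) and (5),

$$T_k-T_{k+1}=(\beta-1-\log\beta)+\log(1+\theta\chi)+(1-\theta)|\tilde g|^2/q+O(\omega(\rho)).$$

The errors are summable, and the other three terms are non-negative. Hence $\beta\to1$ and $\chi\to0$.

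The unit step is $-Hg=(p/\beta)u$, and the gradient at its end is

$$\tilde g+p(1/\beta-1)v+O(\rho\,\omega(\rho))=o(\rho).$$

So $|x_k-H_kg_k|=o(|x_k|)$. For this step the ratio of the change in $F$ to $g^T\delta$ tends to $\frac12$, and the ratio of the final slope to the initial slope tends to $0$. It therefore passes each of the tests for all large $k$. ∎

## 5. Acknowledgement

Several ideas used here are due to others. The use of the trace of $H^{-1}$ in global convergence proofs goes back to Powell (1971), and the function $T$ is that of Byrd and Nocedal (1989). The integral condition in (2) and the comparison (19) come from Osgood (1898). Superlinear convergence of the convex class, once the errors are known to be summable, is essentially the result of Griewank and Toint (1982); Theorem 3 is proved for completeness.
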